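\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cp}{\textsc{cp}}
\newcommand{\qvp}{\textsc{qvp}}
\newcommand{\dipp}{\textsc{dipp}}
\newcommand{\dcs}{\textsc{dcs}}

\begin{document}

\title{One Pass of Voting Attains the Optimal Worst-Case Measurement Rate in Distributed Compressed Sensing}
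\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $L$ sensors takes $M$ noisy linear measurements of its own signal in $\mathbb{R}^N$. The support-sets consist of a common part of size $J$ and private parts of size $I$. It is known that cooperation saves no measurements if every sensor must succeed on every input. We show that this obstruction is confined to a few sensors, and we determine how many. Suppose that, for all signals and all noise vectors, all but $s<L/2$ sensors must reconstruct their signals to within a constant multiple of their own noise bounds. Then the least possible $M$ is of order
\[
J+I\log\tfrac{N}{I}+\tfrac{J}{s+1}\log\tfrac{N}{J}+\min\bigl\{J\log\tfrac NJ,\ \log\tfrac{L}{s+1}\bigr\}.
\]
The lower bound holds for arbitrary matrices and centralized decoders. The upper bound is attained by a deterministic, polynomial-time greedy pursuit that passes a tally of index votes once along a ring. At most $s$ sensors ever vote. In particular, the factor $\log(N/J)$ in the cost of the common support disappears once $O(\log(N/J))$ sensors may fail. Nothing is assumed about the amplitudes or the quality of the votes. For unknown noise levels, a centralized decoder gives the same guarantee with $O(\log L)$ times as many exceptions, even when the sensors form unknown groups with different common supports.
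\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} single sensor can stably reconstruct every $T$-sparse vector in $\mathbb{R}^N$ from $O(T\log(N/T))$ linear measurements. If its matrix has the restricted isometry property (RIP), this can be done by convex optimization \cite{CRT} or by a greedy pursuit \cite{CoSaMP,SP}. The guarantee is \emph{uniform}: one matrix works for all signals and all noise vectors. The logarithmic factor is the price of not knowing the support-set.

In distributed compressed sensing (\dcs) \cite{Baron}, the signals at different sensors share much of their support, and one hopes to share this price as well. Sundman, Chatterjee and Skoglund \cite{SCS} studied support-sets with a common part of size $J$ and private parts of size $I$, so that $T=J+I$. In their distributed parallel pursuit (\dipp), neighbors vote on the common part. They bound the error at each node by a multiple of that node's own noise \cite[Prop.~7]{SCS}, and their simulations show large gains from cooperation. The bound does not account for those gains. It assumes that the votes are helpful \cite[Assumption~3]{SCS}, and it requires a restricted isometry constant $\delta_{3T}<0.231\ldots$ at each node, which already takes order $T\log(N/T)$ measurements. Later analyses of voting also start from a capable local decoder. They model its error probability \cite{Vote}, or they impose single-node coherence or sample-size conditions and obtain a gain in signal-to-noise ratio \cite{AKN,FN}.

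Savings in measurements have been proved for random amplitudes \cite{Baron,ER,HB,RMT}, and for multi-task models whose parameters are independent of the samples \cite{JRS,WH,BBTUZ}. Uniform guarantees meet a simple obstacle: if only one signal is non-zero, its sensor receives no help \cite{HB,EYRW,KBM}. The closest uniform result that we know is due to Maly and Palzer \cite{MP}. For signals of equal norm without private parts, they use $O(\delta^{-2}J(1+\log(N/J)/L))$ one-bit measurements per sensor. Their error is $O(\sqrt\delta)$ relative to the norm of the whole ensemble, and it does not vanish with the noise. Koep, Behboodi and Mathar \cite[Sec.~III-D]{KBM} note that equal norms do not remove the obstacle, and leave open how to obtain a non-trivial uniform guarantee without restricting the signals. Two questions therefore remain: (a) how many measurements can cooperation save in the worst case, and (b) can voting realize the saving?

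We answer both up to constant factors. We keep the per-node form of the error bound of \cite{SCS}, leave the amplitudes unrestricted, and count the nodes at which the bound fails. The contributions are:
\begin{itemize}
\item A greedy algorithm, \emph{quota voting pursuit} (\qvp), with a uniform guarantee at all but $s$ nodes. It applies when $M$ is far too small for any node to have the RIP of order $T$ (Theorem~\ref{thm:qvp}).
\item A matching converse for all matrices and decoders. This gives the optimal number of measurements for every $s<L/2$, which is our main result (Theorem~\ref{thm:rate}).
\item A guarantee without exceptions when the common support-set is fixed in advance and its coefficients exceed the noise (Corollary~\ref{cor:all}), and the optimal dependence on network degree (Corollary~\ref{cor:degree}).
\item A decoder for unknown noise levels and unknown groups of sensors (Theorem~\ref{thm:blind}).
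\end{itemize}

Below the RIP threshold, a candidate support-set may be ill-conditioned at a few nodes, and these nodes change with the candidate. An algorithm that repeatedly adds and prunes indices can therefore lose new nodes in every iteration. In \qvp{} an index is elected when its votes reach a quota, and it is never removed. Only nodes that fail to explain their measurements vote. A well-conditioned node that fails must give $J$ votes to true indices that are not yet elected, so few nodes fail. Hence few votes are cast, and few indices are elected. Conditioning is then needed for only one set, the final one.

Several ingredients have precedents. Votes as side information come from \cite{SCS}, and recovery with partly known support from \cite{VL}. Accumulating correlations up to a threshold resembles the inverse scale space method \cite{BMBO}. Updating only after a failure is the principle of mistake-bound learning \cite{Lit}. For random amplitudes, \cite{HB} observed that the matrices need only be good on average; our worst-case condition is closer in form to a subspace design \cite{GX}. The converse builds on the usual volume argument, as in \cite{DIPW}.

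Section~\ref{sec:setup} fixes the model and the guarantee. Sections~\ref{sec:alg} and~\ref{sec:analysis} present and analyze \qvp. Section~\ref{sec:converse} proves optimality, and Section~\ref{sec:blind} treats unknown noise levels. The lemmas are proved in the appendices.

\subsection{Notations and Preliminaries}

Let $\Omega=\{1,\dots,N\}$. Sets are calligraphic, and $\A_\S$ consists of the columns of $\A$ indexed by $\S$. We write $\A^*$ for the transpose, $\A^\dagger$ for the Moore--Penrose inverse, and $\|\cdot\|$ for the Euclidean or spectral norm. For a function $v$ on $\Omega$, let $v(\S)=\sum_{i\in\S}v(i)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown, and running times count arithmetic operations. Define
\[
H(k)=k\log(eN/k)\quad\text{for }0<k\le N,
\]
and $H(k)=N$ for $k>N$. This function is non-decreasing and concave. It is therefore subadditive, and $H(ak)\le aH(k)$ for $a\ge1$. At most $e^{H(k)}$ subsets of $\Omega$ have $k$ or fewer elements.

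A \emph{Gaussian} matrix has $M$ rows and independent $\mathcal N(0,1/M)$ entries. We use the following standard estimate.

\begin{proposition}[Theorem II.13 in \cite{DS}]\label{prop:DS}
Let $n\le M$ and $t\ge0$. With probability at least $1-2e^{-Mt^2/2}$, all singular values of an $M\times n$ Gaussian matrix are within $\sqrt{n/M}+t$ of $1$.
\end{proposition}

\section{Distributed Compressed Sensing Setup}\label{sec:setup}

\subsection{Measurements and the Mixed Support-set Model}

Node $p\in\{1,\dots,L\}$ holds a matrix $\A_p\in\mathbb R^{M\times N}$, a \emph{tolerance} $\epsilon_p\ge0$, and the measurements
\[
\y_p=\A_p\x_p+\e_p .
\]
Fix integers $1\le I,J\le N$. The family $(\x_p)$ is an \emph{ensemble} if there are sets $\J$ and $\I_p$ with
\[
\operatorname{supp}(\x_p)\subseteq\J\cup\I_p,\qquad |\J|\le J,\quad|\I_p|\le I .
\]
This includes the model of \cite{SCS} and the case of a purely common support-set. Signals and noise may depend on all the matrices, and their scales may differ arbitrarily between nodes.

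\subsection{Network Topology}

As in \cite{SCS}, $\mathbf C_d$ denotes the directed ring in which each node hears its $d$ predecessors. Our algorithm runs on $\mathbf C_1$. The order of the nodes is irrelevant, so it also runs on any strongly connected network: the message follows a walk through all nodes, and each node acts at its first visit.

\subsection{Recovery Guarantee}

\begin{definition}[Stable scheme]
A \emph{scheme} consists of matrices $\A_1,\dots,\A_L$ with column norms at most $2$, and a decoder that maps $(\y_p,\epsilon_p)_{p\le L}$ to estimates $(\hat\x_p)_{p\le L}$. It is \emph{$(s,D)$-stable} if, for all ensembles, tolerances and noise vectors with $\|\e_p\|\le\epsilon_p$ for every $p$, all but at most $s$ nodes satisfy
\[
\|\x_p-\hat\x_p\|\le D\epsilon_p .
\]
The least $M$ for which such a scheme exists is $M^\star(s,D)$.
\end{definition}

The bound on the columns only fixes the scale of the noise. The decoder in this definition may be centralized and computationally unbounded.

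\section{Quota Voting Pursuit: Algorithm}\label{sec:alg}

The nodes know $I$, $J$ and the number $s$ of permitted exceptions. The parameters are
\begin{equation}\label{eq:param}
\theta=\frac{s+1}{3},\qquad Q=\Bigl\lceil\max\Bigl\{40I,\frac{80J}{\theta}\Bigr\}\Bigr\rceil,\qquad R=4Q .
\end{equation}
Here $\theta$ is the quota and $Q$ is the number of local iterations. The number $R$ is used only in the analysis.

\subsection{CP: Cumulative Pursuit with Side Information}

Algorithm~\ref{alg:cp} receives a set $\S$ as side information. It accumulates the squared correlations between the columns and the normalized residual, and admits an index when its total reaches $1$. If the residual becomes small, the node abstains. Otherwise the totals are rounded to a \emph{ballot} $w$, which gives $w(i)$ votes to index $i$.

\begin{algorithm}
\caption{\cp{} (cumulative pursuit), run at one node}\label{alg:cp}
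\textit{Input:} $\y$, $\A$, $\epsilon$, $\S$\\
\textit{Initialization:} $v_0(i)\leftarrow0$ for all $i\in\Omega$
\begin{algorithmic}[1]
\FOR{$l=1,\dots,Q$}
\STATE $\U_l\leftarrow\S\cup\{i:v_{l-1}(i)\ge1\}$
\STATE $\hat\x_l\leftarrow\A_{\U_l}^\dagger\y$, extended by zeros outside $\U_l$
\STATE $\res_l\leftarrow\y-\A\hat\x_l$
\STATE \textbf{if} $\|\res_l\|\le3\epsilon$ \textbf{then return} $\hat\x_l$, $\res_l$ and $w=0$
\STATE $g_l(i)\leftarrow(\A^*\res_l)_i^2/\|\res_l\|^2$ for all $i$
\STATE $v_l\leftarrow v_{l-1}+g_l$
\ENDFOR
\STATE \textbf{return} $\hat\x_Q$, $\res_Q$ and $w(i)=\lfloor32J\,v_Q(i)/Q\rfloor$
\end{algorithmic}
\end{algorithm}

An admitted index is orthogonal to all later residuals, so its total stops growing. This keeps the private support-set from absorbing the ballot.

\subsection{QVP: Fusion by Quota}

Algorithm~\ref{alg:qvp} passes a tally of votes from each node to the next. An index is \emph{elected} once its tally is at least $\theta$.

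\begin{algorithm}
\caption{\qvp{} (quota voting pursuit)}\label{alg:qvp}
\textit{Initialization:} $t_0(i)\leftarrow0$ for all $i\in\Omega$
\begin{algorithmic}[1]
\FOR{node $p=1,\dots,L$}
\STATE $\hat\J_p\leftarrow\{i:t_{p-1}(i)\ge\theta\}$
\STATE $(\hat\x_p,\res_p,w_p)\leftarrow\cp(\y_p,\A_p,\epsilon_p,\hat\J_p)$
\STATE \textbf{Transmit:} $t_p\leftarrow t_{p-1}+w_p$
\ENDFOR
\end{algorithmic}
\textit{Output:} $\hat\x_p$ at node $p$, and $\hat\J=\{i:t_L(i)\ge\theta\}$
\end{algorithm}

Each node solves at most $Q=O(T)$ least-squares problems, whatever the dynamic range and the noise level. It sends one message of $N$ integer counters, which may be capped at $\lceil\theta\rceil$. Matrices, measurements and signal estimates stay local.

\section{Quota Voting Pursuit: Analysis}\label{sec:analysis}

We first bound what one ballot can do. We then count the votes, and finally specialize to Gaussian matrices.

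\begin{definition}[Network RIP]
For $\W\subseteq\Omega$, let $\delta_p(\W)$ be the least $\delta\ge0$ such that
\[
\bigl|\,\|\A_p\z\|^2-\|\z\|^2\bigr|\le\delta\|\z\|^2
\]
for all $\z$ with at most $R$ non-zero entries outside $\W$. Node $p$ is \emph{regular for $\W$} if $\delta_p(\W)\le1/2$, and \emph{irregular} otherwise. The matrices have the \emph{network RIP of order $K$} if, for every $\W$ with $|\W|\le K$,
\begin{equation}\label{eq:nrip}
\sum_{p\text{ irregular for }\W}\bigl(1+\delta_p(\W)\bigr)\le\theta .
\end{equation}
\end{definition}

Every node may be irregular for some sets. The condition says only that no single set is bad for many nodes.

\subsection{Analysis of CP}

\begin{lemma}\label{lem:cp}
Let a node run \cp{} with side information $\S\subseteq\W$ and return $(\hat\x,\res,w)$.
\begin{enumerate}
\item[(a)] The ballot vanishes on $\S$, and $w(\W)\le32J(1+\delta(\W))$.
\item[(b)] If the node is regular for $\W$, then $w(i)\le\theta$ for all $i$, and $\hat\x$ has at most $2Q$ non-zero entries outside $\S$.
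\item[(c)] If the node is regular for $\W$ and $\J\subseteq\W$, then
\[
\|\x-\hat\x\|\le\sqrt2\,(\|\res\|+\|\e\|).
\]
If moreover $\|\res\|>3\max\{\epsilon,\|\e\|\}$, then $w(\J)\ge J$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cp}.
\end{IEEEproof}

Thus a regular node either recovers its signal or gives $J$ votes to true indices that are still missing. This replaces any assumption on the quality of fusion.

\subsection{Analysis of the Vote}

We allow $f$ nodes to underestimate their noise. The algorithm does not need to know $f$. Put $\eta_p=\max\{\epsilon_p,\|\e_p\|\}$ and
\[
K_0=\lceil128J+48Jf/\theta\rceil .
\]

\begin{proposition}[Deterministic bound]\label{prop:vote}
Suppose that the matrices have the network RIP of order $K_0+J$, and that $\|\e_p\|>\epsilon_p$ for at most $f$ nodes. Then $|\hat\J|<K_0$, and at most $s+f$ ballots are non-zero. There is a set $\mathcal E$ of at most $s$ nodes such that every $p\notin\mathcal E$ is regular for $\hat\J\cup\J$ and satisfies
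\[
\|\res_p\|\le3\eta_p,\qquad\|\x_p-\hat\x_p\|\le6\eta_p .
\]
\end{proposition}
\begin{IEEEproof}
If $|\hat\J|\ge K_0$, let $m$ be the first node after whose turn at least $K_0$ indices are elected. Let $\S^\star$ consist of exactly $K_0$ of those indices and contain $\hat\J_m$. If $|\hat\J|<K_0$, let $m=L$ and $\S^\star=\hat\J$. In both cases $\W=\S^\star\cup\J$ has at most $K_0+J$ elements and contains $\hat\J_p$ for all $p\le m$. Hence \eqref{eq:nrip} and Lemma~\ref{lem:cp} apply to the first $m$ nodes with this one set $\W$. We consider only these nodes, and regularity refers to $\W$.

Call a node \emph{stalled} if it is regular and $\|\res_p\|>3\eta_p$. Let $n$ be the number of stalled nodes.

\emph{Votes on $\J$.} By Lemma~\ref{lem:cp}(a,b), the last regular node to vote for an index saw a tally below $\theta$ and added at most $\theta$. So each index receives fewer than $2\theta$ votes from regular nodes. By Lemma~\ref{lem:cp}(c), each stalled node gives at least $J$ votes to $\J$. Therefore
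\begin{equation}\label{eq:stalled}
n<2\theta .
\end{equation}

\emph{Votes on $\S^\star$.} A node with a non-zero ballot has $\|\res_p\|>3\epsilon_p$. If it is regular, it is therefore stalled or has $\|\e_p\|>\epsilon_p$. So at most $n+f$ regular nodes vote, and by Lemma~\ref{lem:cp}(a) each gives at most $48J$ votes to $\W$. By the same bound and \eqref{eq:nrip}, the irregular nodes give at most $32J\theta$ votes to $\W$ in total. Every index of $\S^\star$ has at least $\theta$ votes, so
\begin{align*}
\theta|\S^\star|&\le48J(n+f)+32J\theta\\
&<128J\theta+48Jf\le\theta K_0 .
\end{align*}
This excludes the first case. Thus $m=L$ and $\W=\hat\J\cup\J$.

Let $\mathcal E$ consist of the stalled nodes and the irregular nodes. By \eqref{eq:nrip} and \eqref{eq:stalled}, $|\mathcal E|<3\theta=s+1$. At most $f$ nodes outside $\mathcal E$ vote. Every node outside $\mathcal E$ has $\|\res_p\|\le3\eta_p$, and Lemma~\ref{lem:cp}(c) bounds its error by $4\sqrt2\,\eta_p\le6\eta_p$.
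\end{IEEEproof}

\subsection{Gaussian Matrices}

\begin{lemma}\label{lem:gauss}
Let $0\le s<L$ and $K\ge1$. Let the $\A_p$ be independent Gaussian matrices with
\[
M\ge C\Bigl(K+R+H(R)+\frac{H(K)}{s+1}+\log\frac{eL}{s+1}\Bigr).
\]
Then (a) holds with probability at least $1-e^{-cM}$. If also $M\ge C\log L$, so does each of (b) and (c).
\begin{enumerate}
\item[(a)] The matrices have the network RIP of order $K$.
\item[(b)] For a set $\J$ fixed in advance with $|\J|\le K$, every node is regular for every $\W$ with $|\W\setminus\J|\le R$.
\item[(c)] For all $k\le2L$ and all sets $\W_1,\dots,\W_k$ of size at most $K$, at most $k(s+1)$ nodes are irregular for one or more of the unions $\W_a\cup\W_b$, $1\le a,b\le k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

\begin{theorem}[Performance bound of \qvp]\label{thm:qvp}
Let $0\le s<L$, $f\ge0$ and $\kappa=1+f/(s+1)$. Let the $\A_p$ be independent Gaussian matrices with
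\begin{equation}\label{eq:M}
M\ge C\Bigl(\kappa J+H(I)+\frac{\kappa H(J)}{s+1}+\log\frac{eL}{s+1}\Bigr).
\end{equation}
With probability at least $1-e^{-cM}$, the following holds simultaneously for all ensembles, noise vectors and tolerances such that $\|\e_p\|>\epsilon_p$ for at most $f$ nodes. At most $s+f$ nodes vote in \qvp, and all but at most $s$ nodes satisfy
\[
\|\x_p-\hat\x_p\|\le6\max\{\epsilon_p,\|\e_p\|\}.
\]
\end{theorem}
\begin{IEEEproof}
Take $K=K_0+J\le144\kappa J$, so that $H(K)\le144\kappa H(J)$. By \eqref{eq:param}, $R\le164I+960J/(s+1)$. Also,
\[
H\Bigl(\frac J{s+1}\Bigr)=\frac{H(J)+J\log(s+1)}{s+1}\le\frac{H(J)}{s+1}+J .
\]
By subadditivity of $H$ and $I\le H(I)$, condition \eqref{eq:M} implies the hypothesis of Lemma~\ref{lem:gauss}(a). Now apply Proposition~\ref{prop:vote}.
\end{IEEEproof}

\begin{example}
Let $f=0$ and $s=\lfloor\log(eN/J)\rfloor<L$. Then $M=O(J+H(I)+\log L)$ suffices. Up to the term $\log L$, this is what a node would need if it were told $\J$. Only $O(\log(eN/J))$ nodes fail or vote.
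\end{example}

\begin{example}\label{ex:blind}
Suppose that no noise bounds are known, as in \cite{SCS}. Take $\epsilon_p=0$, $f=L$ and $s=\lfloor L/100\rfloor$. Then $M=O(J+H(I)+H(J)/L)$ gives $\|\x_p-\hat\x_p\|\le6\|\e_p\|$ at no fewer than $99\%$ of the nodes, on every input.
\end{example}

In the model of \cite{SCS}, the set $\J$ is drawn at random and all its coefficients are non-zero at every node. In such a setting one further vote removes the exceptions.

\begin{corollary}[Recovery at every node]\label{cor:all}
Fix $\J$, and let the $\A_p$ be independent Gaussian matrices with $M\ge C(J+H(I)+H(J)/L+\log L)$. Run \qvp{} with $s=\lfloor L/4\rfloor$. Let $\bar\J$ contain the indices that lie in more than half of the sets $\hat\T_p=\{i:|\hat x_p(i)|>6\epsilon_p\}$, and rerun \cp{} at each node with $\S=\bar\J$.

With probability at least $1-2e^{-cM}$, the following holds for all ensembles with common part $\J$. If $\|\e_p\|\le\epsilon_p$ and $|x_p(i)|>12\epsilon_p$ for all $p$ and all $i\in\J$, then every node has final error at most $6\epsilon_p$. In particular, recovery is exact everywhere when all $\epsilon_p=0$.
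\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:qvp}, all but at most $L/4$ nodes have $\J\subseteq\hat\T_p\subseteq\J\cup\I_p$. So $\J\subseteq\bar\J$, and each index of $\bar\J\setminus\J$ lies in more than $L/4$ private sets. Hence $|\bar\J\setminus\J|\le4I\le R$, and by Lemma~\ref{lem:gauss}(b) every node is regular for $\bar\J$. In the second run $w(\J)=0$ by Lemma~\ref{lem:cp}(a). Lemma~\ref{lem:cp}(c) then forces $\|\res_p\|\le3\epsilon_p$ and gives the error bound.
\end{IEEEproof}

\section{Quota Voting Pursuit: Optimality}\label{sec:converse}

Let $D\ge1$ and $\Lambda=\log(84D)$. We say that node $p$ \emph{confuses} $\x$ and $\x'$ if $\|\x-\x'\|>D\|\A_p(\x-\x')\|$. Tile $\mathbb R^M$ by half-open cubes of side $1/(D\sqrt M)$, and let $[\y]$ be the center of the cube that contains $\y$. Then $\|\y-[\y]\|\le1/(2D)$.

\begin{lemma}\label{lem:collide}
Let the $\A_p$ be any matrices with column norms at most $2$, and let $k\le N/12$ be a positive integer. There is a finite set $\mathcal X$ of $k$-sparse vectors such that the following holds for independent uniform $\x,\x'\in\mathcal X$ and any set $\mathcal G$ of $m\ge1$ nodes.
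\begin{enumerate}
\item[(a)] For each $\z\in\mathcal X$, $\mathbb P(\|\x-\z\|\le1)\le e^{-H(k)/4}$.
\item[(b)] On an event of probability at least $3/4$, the tuple $([\A_p\x])_{p\in\mathcal G}$ takes at most $(21D)^{mM}$ values.
\item[(c)] If $4\Lambda mM\le H(k)$, then with probability at least $e^{-\Lambda mM}$ all nodes of $\mathcal G$ confuse $\x$ and $\x'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:collide}.
\end{IEEEproof}

\begin{theorem}[Optimal number of measurements]\label{thm:rate}
Let $0\le s<L/2$, $N\ge12\max\{I,J\}$ and $D\ge6$. Define
\[
\Psi=J+H(I)+\frac{H(J)}{s+1}+\min\Bigl\{H(J),\log\frac{eL}{s+1}\Bigr\}.
\]
Then
\[
\frac{\Psi}{17\log(84D)}\le M^\star(s,D)\le C\Psi ,
\]
and the upper bound is attained with \qvp{} as the decoder.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} If $\log(eL/(s+1))\le H(J)$, take matrices with the network RIP from the proof of Theorem~\ref{thm:qvp}, with $f=0$. Otherwise apply that proof with $L=1$ and $s=f=0$. It gives one matrix with $O(H(J)+H(I))$ rows. Since $\theta=1/3$, this matrix is regular for all sets of size at most $129J$. Use it at every node and run \qvp{} with $s=0$.

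In the first case, replace any matrix that has a column of norm above $2$ by the zero matrix. This lowers $\delta_p(\W)$ from more than $3$ to $1$ for every $\W$, so \eqref{eq:nrip} is preserved. In both cases Proposition~\ref{prop:vote} gives an $(s,6)$-stable scheme.

\emph{Lower bound.} Consider an $(s,D)$-stable scheme and two ensembles $(\x_p)$ and $(\x_p')$. We claim that
\begin{equation}\label{eq:twos}
\text{at most $2s$ nodes $p$ confuse $\x_p$ and $\x'_p$.}
\end{equation}
Set $\y_p=\A_p(\x_p+\x_p')/2$ and $\epsilon_p=\|\A_p(\x_p-\x'_p)\|/2$. These data are consistent with both ensembles. At all but $2s$ nodes, $\hat\x_p$ is therefore within $D\epsilon_p$ of both signals, and $\|\x_p-\x_p'\|\le2D\epsilon_p$. This proves \eqref{eq:twos}. We apply it four times, recalling that $L>2s$.

1) Fix disjoint sets $\J,\J'$ of size $J$. If $M<2J$, each $\A_p$ annihilates a non-zero vector $\x_p-\x_p'$ with $\x_p$ supported on $\J$ and $\x'_p$ on $\J'$. This contradicts \eqref{eq:twos}, so $M\ge2J$.

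2) If $4\Lambda M\le H(I)$, Lemma~\ref{lem:collide}(c) with $m=1$ shows that each node confuses some pair of $I$-sparse vectors. Using these pairs as private signals contradicts \eqref{eq:twos}. So $H(I)<4\Lambda M$.

3) If $4\Lambda(2s+1)M\le H(J)$, the same lemma gives one pair of $J$-sparse vectors that $2s+1$ nodes confuse. Giving this pair to all nodes contradicts \eqref{eq:twos}. So $H(J)/(s+1)<8\Lambda M$.

4) If $4\Lambda M\le H(J)$, a random pair of $J$-sparse vectors from the lemma is confused by at least $Le^{-\Lambda M}$ nodes on average. By \eqref{eq:twos}, $Le^{-\Lambda M}\le2s$, and so $\log(eL/(s+1))\le\log(2e)+\Lambda M\le2\Lambda M$. Otherwise $H(J)<4\Lambda M$. In either case the minimum in $\Psi$ is at most $4\Lambda M$.

Adding the four bounds gives $\Psi\le17\Lambda M$.
\end{IEEEproof}

\begin{remark}
Confusion is a strict inequality, so it survives small perturbations of the signals. The lower bound therefore also holds when each signal must have exactly $J$ common and $I$ private non-zero entries, as in \cite{SCS}.
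\end{remark}

The simulations in \cite{SCS} indicate that performance improves with the degree of the network. Theorem~\ref{thm:rate} shows that degree one already gives the optimal order if votes may be relayed. If information travels only one hop, the cost of locating $\J$ is divided by the size of the neighborhood.

\begin{corollary}[Dependence on connectivity]\label{cor:degree}
Let $0\le d<L$ and $N\ge12\max\{I,J\}$. Suppose that $\hat\x_p$ may depend only on the data of $p$ and its $d$ predecessors in $\mathbf C_d$. Then the least $M$ for an $(\lfloor L/10\rfloor,6)$-stable scheme is of order
\[
J+H(I)+\frac{H(J)}{d+1}.
\]
\end{corollary}
\begin{IEEEproof}
Cut the ring into arcs whose lengths $n$ satisfy $(d+1)/3\le n\le d+1$. On each arc use the scheme of Theorem~\ref{thm:rate} with $s=\lfloor n/10\rfloor$. In \qvp, a node depends only on its predecessors in the arc. This proves the upper bound.

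The first two terms are necessary by Theorem~\ref{thm:rate}. For the third, take $D=6$ and $k=J$ in Lemma~\ref{lem:collide}. Give all nodes the same random $\x\in\mathcal X$, with $\y_p=[\A_p\x]$ and $\epsilon_p=1/12$. Some node has error at most $1/2$ with probability at least $9/10$. By part (b), its estimate takes at most $(21D)^{(d+1)M}$ values outside an event of probability at most $1/4$. By part (a), any ball of radius $1/2$ contains $\x$ with probability at most $e^{-H(J)/4}$. Hence $(21D)^{(d+1)M}e^{-H(J)/4}\ge1/4$, which gives $4\Lambda(d+1)M\ge H(J)$.
\end{IEEEproof}

\section{Unknown Noise Levels and Unknown Groups}\label{sec:blind}

Without noise bounds, Example~\ref{ex:blind} loses a fixed fraction of the nodes, because a node cannot tell whether it should vote. A centralized decoder can lose far fewer. The outcome of \qvp{} is determined by at most $s$ voters, as in a sample compression scheme \cite{FW}, so all possible outcomes can be listed. It remains to choose one for each node. The smallest residual is not a safe guide, since a false candidate can fit a few nodes very well. We instead use a density argument in the spirit of \cite{HLW}, followed by the majority-ball rule of \cite{NY}.

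\begin{theorem}[Noise-blind recovery]\label{thm:blind}
Let $0\le s<L$, and let the $\A_p$ be independent Gaussian matrices with
\[
M\ge C\Bigl(J+H(I)+\frac{H(J)}{s+1}+\log L\Bigr).
\]
There is a deterministic decoder that uses no tolerances, runs in time polynomial in $M$, $N$ and $(L+1)^{s+1}$, and has the following property with probability at least $1-2e^{-cM}$. For all ensembles and all noise vectors,
\[
\|\x_p-\hat\x_p\|\le24\|\e_p\|
\]
at all but at most $61(s+1)\log_2(2L)$ nodes.
\end{theorem}
\begin{IEEEproof}
Assume the events (a) and (c) of Lemma~\ref{lem:gauss} with $K=129J$. Let $\z_p(\S)$ be the estimate returned by $\cp(\y_p,\A_p,0,\S)$, and let $\rho_p(\S)$ be its residual norm.

\emph{Step 1: Candidates.} For each ordered list of at most $s$ distinct nodes, run \qvp{} on that list alone, with zero tolerances and the parameters \eqref{eq:param}. Let $\mathcal C$ be the family of resulting elected sets that have size at most $128J$. Then $|\mathcal C|\le(L+1)^s$. We claim that some $\S^\circ\in\mathcal C$ satisfies
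\begin{equation}\label{eq:good}
\rho_p(\S^\circ)\le3\|\e_p\|,\qquad\|\x_p-\z_p(\S^\circ)\|\le6\|\e_p\|
\end{equation}
at all but at most $s$ nodes.

To see this, start with the empty list. While an unlisted node has $\rho_p(\S)>3\|\e_p\|$ for the current elected set $\S$, append such a node and count its ballot. Let $\S^\circ$ be the final elected set. Now consider \qvp{} with $\epsilon_p=\|\e_p\|$, visiting the listed nodes first. Residual norms do not increase within \cp, so the listed nodes cast the same ballots as before, and all other nodes abstain. Apply Proposition~\ref{prop:vote} with $f=0$. The listed nodes belong to $\mathcal E$ and $|\S^\circ|<128J$, so $\S^\circ\in\mathcal C$. A node outside $\mathcal E$ is unlisted and regular for $\S^\circ\cup\J$. It satisfies \eqref{eq:good} by Lemma~\ref{lem:cp}(c).

\emph{Step 2: A choice that is good on average.} Say that $\S'$ \emph{covers} $\S$ at node $p$ if
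\[
\|\z_p(\S')-\z_p(\S)\|\le3\rho_p(\S).
\]
This holds whenever $\rho_p(\S')\le\rho_p(\S)$ and $p$ is regular for $\S\cup\S'$. Indeed, by Lemma~\ref{lem:cp}(b) the difference then has at most $4Q=R$ non-zero entries outside $\S\cup\S'$. Its image under $\A_p$ has norm at most $2\rho_p(\S)$, and $2\sqrt2<3$.

Let $\pi$ be any probability distribution on $\mathcal C$, and put
\[
d_p=\min_{\S'\in\mathcal C}\pi\{\S:\S'\text{ does not cover }\S\text{ at }p\}.
\]
Fix an integer $1\le k\le L$ and a node with $d_p\ge1/k$. Call $\S'$ \emph{leading} if $\pi\{\S:\rho_p(\S)<\rho_p(\S')\}\le1/(2k)$. Sorting $\mathcal C$ by $\rho_p$ shows that the leading sets have mass at least $1/(2k)$. For each leading $\S'$, the preceding paragraph gives
\[
\pi\{\S:p\text{ is irregular for }\S\cup\S'\}\ge d_p-\frac1{2k}\ge\frac1{2k}.
\]
Draw $2k$ independent sets from $\pi$. With probability at least $(1-e^{-1/2})^2>1/7$, the first $k$ include a leading set and the last $k$ include a set whose union with it makes $p$ irregular. By Lemma~\ref{lem:gauss}(c), no draw has this effect at more than $2k(s+1)$ nodes. Taking expectations gives
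\[
|\{p:d_p\ge1/k\}|\le14k(s+1).
\]
For each power of two $k\le L$, the nodes with $1/k\le d_p<2/k$ thus contribute at most $28(s+1)$ to $\sum_pd_p$. All other nodes have $d_p<2/L$. Hence
\[
\sum_pd_p\le\mu,\qquad\text{where }\mu=30(s+1)\log_2(2L).
\]

\emph{Step 3: A choice that is good for every candidate.} Consider the finite game in which one player picks $\S\in\mathcal C$, the other picks a set $\S'_p\in\mathcal C$ for each node, and the loss is the number of nodes at which $\S'_p$ does not cover $\S$. By Step 2 and the minimax theorem, its value is at most $\mu$. Taking marginals of an optimal strategy gives distributions $\nu_p$ on $\mathcal C$ such that, for every $\S\in\mathcal C$,
\begin{equation}\label{eq:lp}
\sum_p\nu_p\{\S':\S'\text{ does not cover }\S\text{ at }p\}\le\mu .
\end{equation}
The decoder finds such distributions by a linear program with $L|\mathcal C|$ variables and coefficients in $\{0,1\}$.

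Say that $\S$ is \emph{backed} at $p$ if the sets that cover it at $p$ have $\nu_p$-mass above $1/2$. The decoder outputs $\hat\x_p=\z_p(\S_p)$, where $\S_p$ is a backed set with least $\rho_p$, and outputs zero if there is none. By \eqref{eq:lp}, $\S^\circ$ is backed at all but at most $2\mu$ nodes. At a node where it is backed, some set covers both $\S_p$ and $\S^\circ$, so
\[
\|\hat\x_p-\z_p(\S^\circ)\|\le3\rho_p(\S_p)+3\rho_p(\S^\circ)\le6\rho_p(\S^\circ).
\]
With \eqref{eq:good}, the error is at most $24\|\e_p\|$ at all but at most $2\mu+s$ nodes.
\end{IEEEproof}

\begin{example}
Take $s=\lfloor\log(eN/J)/\log(2L)\rfloor$, and assume $s<L$. Then $(L+1)^s\le eN/J$, so the decoder runs in polynomial time. It needs $M=O(J\log(2L)+H(I))$ and loses $O(\log(eNL/J))$ nodes.
\end{example}

\begin{example}
Suppose that the nodes form unknown groups, each with its own common support-set, and that any number of further nodes observe arbitrary vectors. Fix one group, and regard every node outside it as having $\x_p=\mathbf 0$ and $\e_p=\y_p$. This changes neither the data nor the output. So Theorem~\ref{thm:blind} holds for every group at once, and $M$ does not depend on the number of groups.
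\end{example}

\section{Conclusions}

In the worst case, permitting $s$ nodes to fail divides the cost of locating the common support-set by $s+1$, and no scheme does better in order. One pass of index voting attains the optimal rate with an error proportional to each node's own noise bound. The constants are large and have not been optimized, and we make no claim about performance at practical sizes. The tally is longer than the $T$ indices sent in one round of \dipp, and we do not claim that its length is optimal. For unknown noise levels and $s\ll L$, we do not know whether the factor $\log L$ in the number of exceptions in Theorem~\ref{thm:blind} is needed, or whether its enumeration can be avoided.

\appendices

\section{Proof of Lemma~\ref{lem:cp}}\label{app:cp}

The least-squares residual satisfies $\A_{\U_l}^*\res_l=\mathbf 0$. So $g_l$ vanishes on $\U_l\supseteq\S$. For any $\V$ with $|\V\setminus\W|\le R$,
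\begin{equation}\label{eq:mass}
g_l(\V)=\frac{\|\A_\V^*\res_l\|^2}{\|\res_l\|^2}\le\|\A_\V\|^2\le1+\delta(\W).
\end{equation}
Taking $\V=\W$ and summing over $l$ proves (a).

Now let the node be regular. By \eqref{eq:mass}, $g_l(i)\le3/2$ for every $i$. A total stops growing once it reaches $1$, so
\begin{equation}\label{eq:cap}
v_l(i)\le5/2 .
\end{equation}
Thus $w(i)\le80J/Q\le\theta$. If a set $\V$ of $2Q$ indices all had $v_l(i)\ge1$, then \eqref{eq:mass} would give $2Q\le v_l(\V)\le3Q/2$, which is impossible. Hence $|\U_l\setminus\S|<2Q$ in every iteration. This proves (b).

For (c), put $\T=\J\cup\I$ and $\h_l=\x-\hat\x_l$. This vector is supported on $\T\cup\U_l$, so it has at most $I+2Q\le R$ non-zero entries outside $\W$. Since $\A\h_l=\res_l-\e$, regularity gives
\begin{equation}\label{eq:err}
\|\h_l\|\le\sqrt2\,(\|\res_l\|+\|\e\|).
\end{equation}
This is the first claim of (c).

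Suppose that $\|\res\|>3\max\{\epsilon,\|\e\|\}$. Then all $Q$ iterations were completed. The sets $\U_l$ increase, so $\|\res_l\|\ge\|\res\|>3\|\e\|$ for every $l$. We have
\begin{align*}
\|\res_l\|(\|\res_l\|-\|\e\|)&\le\langle\res_l,\res_l-\e\rangle=\langle\A^*\res_l,\h_l\rangle\\
&\le\|\A_\T^*\res_l\|\,\|\h_l\|,
\end{align*}
where the last step uses that $\A^*\res_l$ vanishes on $\U_l$. Together with \eqref{eq:err}, this gives
\[
g_l(\T)\ge\frac12\Bigl(\frac{\|\res_l\|-\|\e\|}{\|\res_l\|+\|\e\|}\Bigr)^2\ge\frac18 .
\]
Sum over $l$ and apply \eqref{eq:cap} on $\I$. Since $Q\ge40I$,
\[
v_Q(\J)\ge\frac Q8-\frac{5I}2\ge\frac Q{16}.
\]
Rounding down loses less than one vote per index, so $w(\J)\ge2J-|\J|\ge J$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $\xi_p(\W)$ be the supremum of $|\,\|\A_p\z\|-1|$ over unit vectors $\z$ with at most $2R$ non-zero entries outside $\W$. Then $1+\delta_p(\W)\le(1+\xi_p(\W))^2$. An irregular node therefore has
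\begin{equation}\label{eq:xi}
\xi_p(\W)>1/5,\qquad1+\delta_p(\W)\le36\,\xi_p(\W)^2 .
\end{equation}
Put $B=2e^{H(2R)}$. We take $C$ large enough for the inequalities below; in particular $M\ge200(K+R)$. Let $|\W|\le2K$ and $u\ge1/25$. Apply Proposition~\ref{prop:DS} with $t=\sqrt u-1/10\ge\sqrt u/2$ to each union of $\W$ with at most $2R$ further indices. This gives
\begin{equation}\label{eq:tail}
\mathbb P\bigl(\xi_p(\W)^2>u\bigr)\le Be^{-Mu/8}.
\end{equation}

(a) Fix $\W$ with $|\W|\le K$. Let $Y_p=\xi_p(\W)^2$ if $\xi_p(\W)>1/5$, and $Y_p=0$ otherwise. Integrating \eqref{eq:tail},
\begin{align*}
\mathbb E\,e^{MY_p/16}&\le1+Be^{-M/400}+\int_{1/25}^\infty\frac{MB}{16}e^{-Mu/16}\,du\\
&=1+2Be^{-M/400}\le1+\theta/L .
\end{align*}
The $Y_p$ are independent, so Markov's inequality gives
\[
\mathbb P\Bigl(36\sum_pY_p>\theta\Bigr)\le e^{\theta-M\theta/576}.
\]
By \eqref{eq:xi} and a union bound over $\W$, the network RIP fails with probability at most
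\[
e^{H(K)+\theta-M\theta/576}\le e^{-M\theta/1152}\le e^{-cM}.
\]

(b) If $\xi_p(\J)\le1/5$, then $p$ is regular for every $\W$ with $|\W\setminus\J|\le R$. By \eqref{eq:tail}, this fails for some node with probability at most $LBe^{-M/200}\le e^{-M/400}$.

(c) Fix $k\le2L$ and the sets $\W_1,\dots,\W_k$. A given node is irregular for some union with probability at most
\[
4L^2Be^{-M/200}\le e^{-M/400}/L .
\]
By independence, $k(s+1)$ or more nodes are so with probability at most $e^{-Mk(s+1)/400}$. There are at most $e^{kH(K)}\le e^{Mk(s+1)/800}$ choices of the sets. The total failure probability is at most $\sum_{k\ge1}e^{-Mk/800}\le e^{-cM}$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:collide}}\label{app:collide}

Choose $k$ disjoint blocks of $n=\lfloor N/k\rfloor\ge12$ indices. Let $\mathcal X$ consist of the vectors with one entry $\pm1/\sqrt k$ in each block and zeros elsewhere.

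(a) Each block in which $\x$ and $\z$ differ contributes at least $2/k$ to $\|\x-\z\|^2$. So $\|\x-\z\|\le1$ requires agreement in at least $k/2$ blocks. This has probability at most $2^k(2n)^{-k/2}=(n/2)^{-k/2}$. For $n\ge12$ we have $(n/2)^2\ge e(n+1)\ge eN/k$, which proves (a).

(b) The signs are independent, so $\mathbb E\|\A_p\x\|^2\le4$. By Markov's inequality, with probability at least $3/4$ the stacked vector $(\A_p\x)_{p\in\mathcal G}$ lies in the centered ball of radius $4\sqrt m$ in $\mathbb R^{mM}$. Each product of $m$ cubes has diameter $\sqrt m/D$. Those that meet this ball therefore lie in the ball of radius $5\sqrt m$, whose volume is at most $(5\sqrt{2\pi e/M})^{mM}$. Each product has volume $(D\sqrt M)^{-mM}$. Since $5\sqrt{2\pi e}<21$, there are at most $(21D)^{mM}$ of them.

(c) By (b) and the Cauchy--Schwarz inequality, $[\A_p\x]=[\A_p\x']$ holds for all $p\in\mathcal G$ with probability at least
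\[
\tfrac9{16}(21D)^{-mM}\ge2e^{-\Lambda mM}.
\]
By (a), $\|\x-\x'\|\le1$ has probability at most $e^{-H(k)/4}\le e^{-\Lambda mM}$. So, with probability at least $e^{-\Lambda mM}$, we have both $\|\x-\x'\|>1$ and $\|\A_p(\x-\x')\|\le1/D$ for all $p\in\mathcal G$. On this event all nodes of $\mathcal G$ confuse $\x$ and $\x'$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{CRT} E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, 2006.

\bibitem{CoSaMP} D.~Needell and J.~A. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~26, 2009.

\bibitem{SP} W.~Dai and O.~Milenkovic, ``Subspace pursuit for compressive sensing signal reconstruction,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{Baron} D.~Baron, M.~F. Duarte, M.~B. Wakin, S.~Sarvotham, and R.~G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403, 2009.

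\bibitem{SCS} D.~Sundman, S.~Chatterjee, and M.~Skoglund, ``Design and analysis of a greedy pursuit for distributed compressed sensing,'' arXiv:1403.6974, 2014.

\bibitem{Vote} D.~Sundman, S.~Chatterjee, and M.~Skoglund, ``Analysis of democratic voting principles used in distributed greedy algorithms,'' arXiv:1407.4491, 2014.

\bibitem{AKN} C.~Amiraz, R.~Krauthgamer, and B.~Nadler, ``Recovery guarantees for distributed-OMP,'' arXiv:2209.07230, 2022.

\bibitem{FN} R.~Fonseca and B.~Nadler, ``Distributed sparse linear regression under communication constraints,'' arXiv:2301.04022, 2023.

\bibitem{ER} Y.~C. Eldar and H.~Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{HB} R.~Heckel and H.~B\"olcskei, ``Joint sparsity with different measurement matrices,'' arXiv:1210.2272, 2012.

\bibitem{RMT} L.~Ramesh, C.~R. Murthy, and H.~Tyagi, ``Sample-measurement tradeoff in support recovery under a subgaussian prior,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

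\bibitem{JRS} A.~Jalali, P.~Ravikumar, and S.~Sanghavi, ``A dirty model for multiple sparse regression,'' arXiv:1106.5826, 2011.

\bibitem{WH} Z.~Wang and J.~Honorio, ``The sample complexity of meta sparse regression,'' arXiv:2002.09587, 2020.

\bibitem{BBTUZ} K.~Bairaktari, G.~Blanc, L.-Y. Tan, J.~Ullman, and L.~Zakynthinou, ``Multitask learning via shared features: Algorithms and hardness,'' arXiv:2209.03112, 2022.

\bibitem{EYRW} A.~Eftekhari, H.~L. Yap, C.~J. Rozell, and M.~B. Wakin, ``The restricted isometry property for random block diagonal matrices,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, 2015.

\bibitem{KBM} N.~Koep, A.~Behboodi, and R.~Mathar, ``The restricted isometry property of block diagonal matrices for group-sparse signal recovery,'' arXiv:1901.06214, 2019.

\bibitem{MP} J.~Maly and L.~Palzer, ``Analysis of hard-thresholding for distributed compressed sensing with one-bit measurements,'' arXiv:1805.03486, 2018.

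\bibitem{VL} N.~Vaswani and W.~Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.

\bibitem{BMBO} M.~Burger, M.~M\"oller, M.~Benning, and S.~Osher, ``An adaptive inverse scale space method for compressed sensing,'' \emph{Math. Comp.}, vol.~82, 2013.

\bibitem{Lit} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

\bibitem{GX} V.~Guruswami and C.~Xing, ``List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound,'' in \emph{Proc. STOC}, 2013.

\bibitem{DIPW} K.~Do~Ba, P.~Indyk, E.~Price, and D.~P. Woodruff, ``Lower bounds for sparse recovery,'' in \emph{Proc. SODA}, 2010.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

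\bibitem{FW} S.~Floyd and M.~Warmuth, ``Sample compression, learnability, and the Vapnik--Chervonenkis dimension,'' \emph{Machine Learning}, vol.~21, 1995.

\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Inform. and Comput.}, vol.~115, 1994.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\end{thebibliography}

\end{document}
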